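# Subexponential-Time Approximation of Tukey Depth under Moment and Small-Ball Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

For fixed $\epsilon$, we approximate the Tukey depth of a point among $n$ sample points in $\mathbb R^d$ to within $O(\epsilon n)$, in randomized time $n^{O(1)}\exp(O(d^{1-\delta}))$ for some $\delta>0$. The assumptions are that the one-dimensional marginals of the distribution have bounded standardized moments of some order $q\in(2,4]$, that they satisfy a small-ball condition, and that $n\ge d^{q/2}$. With only two moments, such a running time would give a randomized $2^{N^{1-\Omega(1)}}$-time algorithm for 3SAT formulas of size $N$.

*Keywords:* Tukey depth, semidefinite programming, stochastic localization

## 1. Introduction

Let $S$ be a set of $n$ points in $\mathbb R^d$, with repetitions allowed. The *Tukey depth* $\operatorname{depth}(p,S)$ of a point $p$ is the least number of points of $S$ in a closed halfspace containing $p$. Every vector $v\ne0$ gives an upper bound
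$$\operatorname{depth}(p,S)\le \operatorname{depth}(p\cdot v,S\cdot v),\qquad S\cdot v=\{x\cdot v:x\in S\}.$$
The absolute approximation problem asks for a $v$ that makes this bound accurate to within $\epsilon n$. Chen, Morin and Wagner [6] showed that, for points in general position, sampling hyperplanes through the data finds such a $v$ in $O(\epsilon^{1-d}dn)$ time with constant probability.

This paper asks what must be assumed about the data to replace the exponent $d$ by $d^{1-\delta}$. We show that, as long as thin slabs contain little mass, slightly more than a finite variance is enough.

### 1.1. Related Work

Computing the depth exactly is NP-hard [13]. The method analyzed in [6] is due to Rousseeuw and Struyf [19]. Munteanu, Omlor and Phillips [17] give conditional lower bounds for the related halfspace discrepancy problem, in the regime where $d$ is fixed and $\epsilon\to0$.

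Briend, Lugosi and Oliveira [4] consider isotropic log-concave data. They prove that exponentially many uniformly random directions are needed at points of intermediate depth.

The problem is also studied as proper agnostic learning of halfspaces. The algorithms of Ben-David and Simon [3] and of Diakonikolas, Kane and Manurangsi [8] are exponential in the inverse square of the relative margin. For our data this quantity is of order $d$. The kernel method of [20] is faster, but it does not produce a halfspace. Polynomial time is known for special distributions: for example, with fixed additive error for Gaussian marginals [7], and with error $O(\mathrm{opt})+\epsilon$ for log-concave marginals [24]. We know of no earlier $2^{o(d)}$-time additive approximation under moment and small-ball conditions alone.

We use Lasserre's semidefinite relaxation [15]. The plan of conditioning or reweighting its solution before rounding comes from Barak, Raghavendra and Steurer [2] and Barak, Kothari and Steurer [1]. Our reweighting is Eldan's stochastic localization [10], and the covariance estimates in Lemma 2 are variants of those in [11]. The conclusion we reach resembles the Gaussianity of cavity fields in spin glasses [21], but here the points need not be random.

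### 1.2. New Results

Let $\operatorname{depth}_\gamma(p,S)$ be the least number of points of $S$ in a closed halfspace that contains the ball of radius $\gamma$ about $p$. It exceeds $\operatorname{depth}(p,S)$ by at most the largest number of points in a slab of width $\gamma$.

Take $p$ as the origin. We call $S$ *$(\alpha,\eta)$-dispersed about $p$* if it has a subset $S'$ of at least $(1-\alpha)n$ points with
$$\frac1n\sum_{x\in S'}xx^{\mathsf T}\preceq I\qquad\text{and}\qquad \frac1{n^2}\sum_{x,x'\in S'}(x\cdot x')^4\le d^{3-\eta}.\tag{1}$$
The first condition fixes the scale. It already bounds the second expression by $d^3/\epsilon^2$ once the at most $\epsilon n$ points with $|x|^2>d/\epsilon$ are dropped. So the second condition asks only for some polynomial improvement on the trivial bound.

Algorithms run on a real RAM with access to Gaussian random variables. Below, $c>0$ is an absolute constant, and the constant in $\exp(O(\cdot))$ may depend on the fixed parameters.

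**Theorem 1.** *Fix $\epsilon,\gamma\in(0,1)$ and $\eta\in(0,1]$. Let $S$ be $(\alpha,\eta)$-dispersed about $p$. Given $S$ and $p$, but not $S'$, a Monte Carlo algorithm runs in time $n^{O(1)}\exp(O(d^{1-c\eta\epsilon^2}))$ and returns a vector $v$ with*
$$\Pr\{\operatorname{depth}(p\cdot v,S\cdot v)\le \operatorname{depth}_\gamma(p,S)+(\alpha+\epsilon)n\}\ge\tfrac23 .$$

For random samples the hypotheses become affine invariant and the margin disappears. Let $X$ be a random vector in $\mathbb R^d$ with finite, nonsingular covariance. For an affine function $\ell$, write $\|\ell\|_2=(\mathbb E\,\ell(X)^2)^{1/2}$. We assume that every $\ell\neq0$ satisfies
$$\mathbb E|\ell(X)|^q\le K\|\ell\|_2^q\qquad\text{and}\qquad\Pr\{|\ell(X)|\le\gamma\|\ell\|_2\}\le\epsilon.\tag{2}$$

**Theorem 2.** *Fix $q\in(2,4]$, $K\ge1$ and $\epsilon,\gamma\in(0,1)$. Let $S$ consist of $n\ge d^{q/2}$ independent copies of a vector $X$ satisfying (2). With probability tending to $1$ as $d\to\infty$, the sample has the following property. For every $p$, a Monte Carlo algorithm given $S$ and $p$ runs in time $n^{O(1)}\exp(O(d^{1-c(q-2)\epsilon^2}))$ and returns a vector $v$ with*
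$$\Pr\{\operatorname{depth}(p\cdot v,S\cdot v)\le \operatorname{depth}(p,S)+4\epsilon n\}\ge\tfrac23 .$$

If all standardized marginals have densities at most $H$, the second part of (2) holds with $\gamma$ of order $\epsilon^{3/2}/H$. To see this, use Chebyshev's inequality when $|\mathbb E\ell|$ exceeds $2/\sqrt\epsilon$ standard deviations, and the density bound otherwise. Thus Theorem 2 covers Student distributions with more than two degrees of freedom. By [5], it also covers nondegenerate images of log-concave vectors under polynomial maps of bounded degree.

The next result explains the restrictions $\eta>0$ and $q>2$.

**Theorem 3.** *There are constants $\epsilon,\gamma>0$ such that, for any $\delta\in(0,1/2)$, either of the following gives a randomized $2^{O(N^{1-\delta/2})}$-time algorithm for 3SAT formulas of size $N$:*

1. *the guarantee of Theorem 1, for $\alpha=0$ and some $\eta\in[0,1]$, in time $n^{O(1)}\exp(O(d^{1-\eta/3-\delta}))$;*
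2. *the guarantee of Theorem 2, for $q=2$ and some polynomial sample size $n\ge d^2$, in time $n^{O(1)}\exp(O(d^{1-\delta}))$.*

Such an algorithm would contradict the randomized form of the Satisfiability Hypothesis. This hypothesis survives the recent refutation of the Exponential Time Hypothesis; see [16].

The proof of Theorem 1 goes as follows. A semidefinite program yields an object that behaves like a distribution over good directions $\theta$. We tilt it by a random exponential weight. After the tilt, the variance of $x\cdot\theta$ is almost unaffected by a further small tilt along $x$, for most data points $x$. The logarithmic Laplace transform of $x\cdot\theta$ is then almost quadratic on a short interval, which forces $x\cdot\theta$ to be almost Gaussian. Hence a true Gaussian vector performs as well as the semidefinite solution.

Section 2 proves this rounding statement. Section 3 describes the algorithm and proves Theorems 1 and 2. Section 4 proves Theorem 3.

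## 2. Localization of Pseudo-Distributions

Here $\epsilon,\gamma,\eta$ are fixed and $d$ is large. The notation $o(1)$ refers to $d\to\infty$ and is uniform in all other data. Constants in $O(\epsilon)$ are absolute. For a vector, matrix or tensor, $|\cdot|$ is the square root of the sum of the squared entries.

Let $\nu$ be a finitely supported measure of mass at most $1$ such that
$$|x|^2\le d/\epsilon\ \text{ on its support},\qquad \int xx^{\mathsf T}d\nu\preceq I,\qquad\iint(x\cdot x')^4\,d\nu\,d\nu\le d^{3-\eta}.\tag{3}$$
The last condition is used only through the following inequality, valid for every tensor $U$ of order three:
$$\int|\langle U,x^{\otimes3}\rangle|\,d\nu\le d^{1-\eta/4}|U|.\tag{4}$$
Indeed, the left side equals $\langle U,\int\pm x^{\otimes3}d\nu\rangle$ for suitable signs. Since $\iint(x\cdot x')^2\le d$, the Cauchy–Schwarz inequality gives $|\int\pm x^{\otimes3}d\nu|^2\le\iint|x\cdot x'|^3\le d^{2-\eta/2}$.

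*Parameters.* Set
$$k=2\lceil\epsilon^{-2}\rceil,\quad\beta=\frac{\eta}{50k},\quad T=d^{1-\beta},\quad\rho=\sqrt{Td},\quad s=Td^{-\eta/6}.$$
We use three degree bounds: $D_0=2\lceil20\rho\rceil$, $M=\lceil C_0D_0\log d\rceil$ for a large absolute constant $C_0$, and $D=2M+D_0$. Note that $T\le\rho=o(d)$.

*The objective.* Let $\varphi$ equal $0$ on $(-\infty,-\gamma]$, equal $1$ on $[0,\infty)$, and be linear in between. Jackson's theorem gives a polynomial $P$ of degree $O(\sqrt d)$ with $|P-\varphi|\le\epsilon$ on $[-\sqrt{d/\epsilon},\sqrt{d/\epsilon}]$. In particular $\deg P\le D_0$. Put
$$\Phi(\theta)=\int P(x\cdot\theta)\,d\nu(x).$$

*Pseudo-distributions.* A *pseudo-distribution* is a linear functional $L$ on polynomials in $\theta\in\mathbb R^d$ of degree at most $2D$ such that $L1=1$, $L(h^2)\ge0$ and $L((1-|\theta|^2)h^2)\ge0$ whenever the degrees permit. Every probability measure on the unit ball gives one. Let $\mathbb E_B$ denote the uniform average over the ball. For the rest of this section we fix
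$$L=(1-\epsilon)L_0+\epsilon\,\mathbb E_B,\tag{5}$$
where $L_0$ is an arbitrary pseudo-distribution. For a power series $g$, let $\tilde Lg$ be $L$ applied to the Taylor polynomial of $g$ of degree $D$.

Call a polynomial *basic* if it is a product of factors of the forms $|\theta|^2$ and $u\cdot\theta$ with $|u|=1$. If $m$ is basic, then $1-m^2=\sigma_0+(1-|\theta|^2)\sigma_1$, where $\sigma_0,\sigma_1$ are sums of squares and both terms have degree at most $2\deg m$. This is clear for one factor, and follows in general from $1-f^2g^2=(1-f^2)+f^2(1-g^2)$. Hence $(Lm)^2\le L(m^2)\le1$ when $\deg m\le D$.

Let $\|g\|$ be the infimum of $\sum_i|c_i|2^{\deg m_i}$ over all expansions $g=\sum_ic_im_i$ into basic polynomials. This norm is submultiplicative and does not increase under truncation. Moreover,
$$|\tilde Lg|,\ \ \sup_{|\theta|\le1}|g(\theta)|\ \le\ 2^{-j}\|g\|\quad\text{if $g$ has no terms of degree below $j$.}\tag{6}$$

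*Tilting.* Define
$$w=w_{y,t}(\theta)=e^{y\cdot\theta-t|\theta|^2/2},\qquad Z(y,t)=\tilde Lw,\qquad\Omega=\{|y|\le4\rho\}\times[0,T].$$
The function $Z$ is a polynomial. Differentiation in $y$ or $t$ commutes with $\tilde L$, and $\nabla$ and $\Delta$ will always act on $y$. Where $Z>0$, put $a=\nabla\log Z$ and $A=\nabla^2\log Z$. These play the roles of the mean and covariance after the tilt.

**Proposition 2.1.** *Let $(y,t)\in\Omega$.*

*(a) $e^{-7\rho}\le Z\le e^{10\rho}$.*

*(b) $A\succeq0$ and $|a|^2+\operatorname{tr}A\le1$.*

*(c) For each $x\in\mathbb R^d$ there is a random variable $\xi\in[-|x|,|x|]$ with $\mathbb EQ(\xi)=\tilde L[wQ(x\cdot\theta)]/Z$ for all polynomials $Q$ of degree at most $D_0$. For real $z$ with $|zx|\le\rho$, it satisfies*
$$\left|\mathbb Ee^{z\xi}-\frac{Z(y+zx,t)}{Z(y,t)}\right|\le e^{-\rho}.$$

*Proof.* Let $g$ be either $1-|\theta|^2$ or $Q(u\cdot\theta)$, where $|u|=1$, $\deg Q\le D_0$ and $Q\ge0$ on $[-1,1]$. We first show that $\tilde L[wg]\ge0$.

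We have $\|g\|\le d^{O(D_0)}\mathbb E_Bg$, with an absolute constant in the exponent. For $g=1-|\theta|^2$ this holds because $\mathbb E_Bg=2/(d+2)$. In the other case, the density of $u\cdot\theta$ under $\mathbb E_B$ is at least $1/4$ on $[-d^{-1/2},d^{-1/2}]$. Expansion in Legendre polynomials shows that the absolute coefficients of a polynomial of degree $j$ sum to at most $e^{O(j+1)}$ times its $L^1[-1,1]$ norm. Applying this to $Q(\cdot/\sqrt d)$ gives the claim.

Let $h$ be the Taylor polynomial of $\sqrt w$ of degree $M$. We have $\|\sqrt w\|\le e^{|y|+t}\le e^{5\rho}$, and $\sqrt w\ge e^{-3\rho}$ on the ball. By (6), $h\ge e^{-3\rho}/2$ on the ball.

By the Markov–Lukács theorem, $g=\sigma_0+(1-|\theta|^2)\sigma_1$ with sums of squares $\sigma_0,\sigma_1$ and terms of degree at most $D_0$. So $L_0(h^2g)\ge0$. Since $\deg(h^2g)\le D$, (5) and (6) give
$$\tilde L[wg]=L[h^2g]+\tilde L[(w-h^2)g]\ge\tfrac\epsilon4e^{-6\rho}\,\mathbb E_Bg-2^{1-M}e^{10\rho}\|g\|\ge e^{-7\rho}\,\mathbb E_Bg .$$

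Taking $g=1$ proves the lower bound in (a). The upper bound follows from $\|w\|\le e^{10\rho}$. Taking $g=(u\cdot\theta-u\cdot a)^2$ and $g=1-|\theta|^2$ proves (b).

For (c), the functional $Q\mapsto\tilde L[wQ(x\cdot\theta)]/Z$ maps $1$ to $1$ and is nonnegative on polynomials that are nonnegative on $[-|x|,|x|]$. By Riesz's theorem it is given by a probability measure on that interval. Finally, $Z(y+zx,t)=\tilde L[we^{zx\cdot\theta}]$. Replace the exponential by its Taylor polynomial of degree $D_0$, both here and in $\mathbb Ee^{z\xi}$. By (6) and (a), the total error is at most $2^{-D_0}(e^{19\rho}+e^{2\rho})\le e^{-\rho}$. □

*The rounding distribution.* We cap the large eigenvalues of $A$ by passing to
$$\Gamma=A(I+sA)^{-1},\qquad\text{so that}\quad 0\preceq A-\Gamma\preceq sA^2.\tag{7}$$
Let $f_t(y)$ be $Z(y,t)$ times the density of $N(0,tI)$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ for $|y|\le3\rho$ and supported in $|y|<4\rho$, with $|\nabla\chi|$ and $|\Delta\chi|$ bounded by a constant. Define a measure on $\Omega$ by
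$$d\pi=\tfrac2T\,\mathbf 1_{\{t\ge T/2\}}\,\chi(y)f_t(y)\,dy\,dt .$$
The main result of this section is the following.

**Lemma 1.** *The measure $\pi$ has mass $1+o(1)$, and*
$$\int\mathbb E_{v\sim N(a,\Gamma)}\,\nu\{x:x\cdot v\ge0\}\;d\pi\le L\Phi+O(\epsilon).$$

The proof needs two tools. The first controls $A$ and the derivative of $\Gamma$. For a polynomial $g$, write $F_g=\tilde L[wg]/Z$.

**Lemma 2.** *We have $\pi(\Omega)=1+o(1)$ and $\pi\{|y|>2\rho\}=o(1)$. Furthermore,*
$$\int F_\Phi\,d\pi=L\Phi+o(1),\qquad\int|A|^2d\pi\le\frac4T,\qquad\int|\nabla\Gamma|^2d\pi\le\frac6{sT}.$$

*Proof.* For $t\le T$, the set $\{|y|>2\rho\}$ has $N(0,tI)$-measure at most $e^{-d/2}$. Since $Z\le e^{10\rho}$, its $\pi$-measure is $o(1)$.

The weight $w$ is annihilated by $\partial_t+\frac12\Delta$, and hence so is $Z$. Define
$$\mathcal DF=Z^{-1}(\partial_t+\tfrac12\Delta)(ZF)=\partial_tF+a\cdot\nabla F+\tfrac12\Delta F .$$
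Then $\mathcal DF_g=0$ for all $g$. Since $a=F_\theta$ and $A=F_{\theta\theta^{\mathsf T}}-aa^{\mathsf T}$, we get $\mathcal DA=-A^2$. In particular, $\mathcal D\operatorname{tr}A=-|A|^2$.

Put $G=(I+sA)^{-1}\preceq I$. Then $\partial_i\Gamma=G(\partial_iA)G$, and the chain rule gives
$$\mathcal D\log\det(I+sA)=-s\operatorname{tr}(GA^2)-\frac{s^2}2\sum_i\big|G^{1/2}(\partial_iA)G^{1/2}\big|^2\le-\frac{s^2}2|\nabla\Gamma|^2 .$$

Let $F$ be one of $1$, $F_\Phi$, $\operatorname{tr}A$ and $\log\det(I+sA)$. Itô's formula for $\chi ZF$ along a standard Brownian motion gives, for $t\le T$,
$$\int\chi f_tF\,dy=F(0,0)+\int_0^t\!\!\int\chi f_u\,\mathcal DF\,dy\,du+o(1).\tag{8}$$
The error term comes from $\nabla\chi\cdot\nabla(ZF)+\frac12ZF\Delta\chi$, which vanishes for $|y|<3\rho$. This function is bounded by $e^{O(\rho)}$. Indeed, $Z\ge e^{-7\rho}$, the partial derivatives of $Z$ in $y$ of order at most three are $O(e^{10\rho})$, and $\|\Phi\|=e^{O(\sqrt d)}$ by the coefficient bound used above. So the error is at most $Te^{O(\rho)-d/2}=o(1)$.

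Averaging (8) over $t\in[T/2,T]$ for $F=1$ and $F=F_\Phi$ gives the two equalities. The other two functions are nonnegative, and their values at $(0,0)$ are at most $1$ and $s$, respectively. So (8) with $t=T$ gives
$$\int_0^T\!\!\int\chi f_u|A|^2\le2,\qquad\int_0^T\!\!\int\chi f_u|\nabla\Gamma|^2\le\frac3s .$$
Multiplying by $2/T$ finishes the proof. □

The second tool recognizes a Gaussian from its Laplace transform on a short interval. Put $r=d^{-\beta}$, and let $\zeta$ be a standard normal variable.

**Lemma 3.** *Let $\xi$ be a bounded random variable, let $b\in\mathbb R$, and let $0\le\sigma\le1/r$. Suppose that*
$$|\mathbb Ee^{z(\xi-b)}-e^{\sigma^2z^2/2}|=O(d^{-\eta/8})\quad\text{for all }z\in[-r,r].$$
*Then $|\mathbb E\varphi(\xi)-\mathbb E\varphi(b+\sigma\zeta)|=O(\epsilon)$.*

*Proof.* The function $H(z)=\mathbb Ee^{z(\xi-b)}-e^{\sigma^2z^2/2}$ is entire. It is $O(1)$ on the disc $|z|\le r$, because $|\mathbb Ee^{z(\xi-b)}|\le\mathbb Ee^{(\operatorname{Re}z)(\xi-b)}$.

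In each half-disc, the real diameter has harmonic measure at least $1-\frac4\pi\arctan\frac12>\frac13$ at points with $|z|\le r/2$. The two-constants theorem therefore gives $|H|=O(d^{-\eta/24})$ for $|z|\le r/2$. By Cauchy's estimates, for $j\le k$,
$$|\mathbb E(\xi-b)^j-\mathbb E(\sigma\zeta)^j|\le j!\,(2/r)^j\,O(d^{-\eta/24})=o(1),$$
since $r^{-k}=d^{\eta/50}$.

Suppose first that $\sigma\le\epsilon\gamma$. Then $\mathbb E(\xi-b)^2\le2(\epsilon\gamma)^2$. As $\varphi$ is $(1/\gamma)$-Lipschitz, both expectations are within $2\epsilon$ of $\varphi(b)$.

Otherwise, the first $k$ moments of $W=(\xi-b)/\sigma$ are within $o(1)$ of those of $\zeta$. Put $R=\sqrt{k/e}$. We have $\mathbb E\zeta^k/k!\le R^{-k}$, so Taylor's formula gives
$$|\mathbb Ee^{i\omega W}-e^{-\omega^2/2}|\le o(1)|\omega|+3(|\omega|/R)^k\qquad(|\omega|\le R).$$
Esseen's smoothing inequality [12, XVI.3] bounds the uniform distance between the two distribution functions by
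$$\frac1\pi\int_{-R}^R\frac{|\mathbb Ee^{i\omega W}-e^{-\omega^2/2}|}{|\omega|}\,d\omega+O(1/R)=O(\epsilon).$$
The claim follows because $\varphi$ increases from $0$ to $1$. □

*Proof (of Lemma 1).* The mass of $\pi$ is given by Lemma 2. Define
$$J(y,t,x)=x^{\mathsf T}(A-\Gamma)x+|\langle\nabla\Gamma,x^{\otimes3}\rangle|\ \ge0 .$$
By (3), (4) and (7), $\int J\,d\nu\le s|A|^2+d^{1-\eta/4}|\nabla\Gamma|$. Lemma 2 then gives
$$\iint J\,d\nu\,d\pi\le\frac{4s}T+\frac{3d^{1-\eta/4}}{\sqrt{sT}}\le7d^{\beta-\eta/6}\le d^{-\eta/7}.\tag{9}$$

We need $J$ to be small along a whole segment from $y$ in the direction $x$. Call a triple $(y,t,x)$, with $t\ge T/2$ and $x$ in the support of $\nu$, *tame* if
$$|y|\le2\rho,\qquad(x\cdot a)^2+x^{\mathsf T}Ax\le d^\beta,\qquad|x\cdot y|/t\le d^\beta .$$
For $|y|\le2\rho$ we have $\int((x\cdot a)^2+x^{\mathsf T}Ax)\,d\nu\le1$ and $\int(x\cdot y/t)^2d\nu\le16d^\beta$. By Markov's inequality and Lemma 2, the triples that are not tame have $(\pi\times\nu)$-measure $o(1)$.

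Let $(y,t,x)$ be tame and $|z|\le r$. Then $|zx|\le\rho$, so $\chi(y+zx)=1$. Since $\log Z$ is convex in $y$,
$$\log\frac{f_t(y+zx)}{f_t(y)}\ge z\,x\cdot a-\frac{z\,x\cdot y}t-\frac{z^2|x|^2}{2t}\ge-3 .$$
For fixed $z$, $t$ and $x$, substitute $y'=y+zx$. Together with (9), this gives
$$\iint_{\text{tame}}\int_{-r}^rJ(y+zx,t,x)\,dz\;d\nu\,d\pi\le2re^3d^{-\eta/7}.$$
Hence, outside a set of measure $o(1)$, a triple is tame and satisfies
$$\int_{-r}^rJ(y+zx,t,x)\,dz\le d^{-\eta/8}.\tag{10}$$

Fix such a triple. Put $b=x\cdot a(y,t)$, $\sigma^2=x^{\mathsf T}\Gamma(y,t)x$ and
$$\psi(z)=\log Z(y+zx,t)-\log Z(y,t).$$
Then $\psi(0)=0$, $\psi'(0)=b$ and $\psi''(z)=x^{\mathsf T}A(y+zx,t)x$.

The derivative of $x^{\mathsf T}\Gamma(y+zx,t)x$ in $z$ is $\langle\nabla\Gamma,x^{\otimes3}\rangle$. By (10), this quadratic form stays within $d^{-\eta/8}$ of $\sigma^2$ on $[-r,r]$. Again by (10), it differs from $\psi''$ by at most $d^{-\eta/8}$ in $L^1[-r,r]$. Integrating twice,
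$$|\psi(z)-bz-\sigma^2z^2/2|\le2d^{-\eta/8}\qquad(|z|\le r).$$

Tameness gives $|b|,\sigma\le1/r$. So the variable $\xi$ of Proposition 2.1(c) satisfies the hypothesis of Lemma 3. For $v\sim N(a,\Gamma)$, the product $x\cdot v$ has the law of $b+\sigma\zeta$. Therefore
$$\Pr\{x\cdot v\ge0\}\le\mathbb E\varphi(b+\sigma\zeta)\le\mathbb EP(\xi)+O(\epsilon)=F_{P(x\cdot\theta)}(y,t)+O(\epsilon).$$
On the exceptional triples, the left side is at most $1$ and $F_{P(x\cdot\theta)}=\mathbb EP(\xi)\ge-\epsilon$. Integrating against $\pi\times\nu$ and using $\int F_\Phi\,d\pi=L\Phi+o(1)$ proves the lemma. □

## 3. Approximating Tukey Depth

Translate $p$ to the origin. The algorithm has three steps.

1. Find weights $0\le\nu(x)\le1/n$ on $S$ that satisfy the last two conditions of (3) and whose total is within $\epsilon$ of the largest possible. Then set $\nu(x)=0$ wherever $|x|^2>d/\epsilon$.
2. Find a pseudo-distribution $L_0$ that minimizes $L_0\Phi$ to within $\epsilon$, and define $L$ by (5).
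3. Repeat the following $\lceil6e^{10\rho}/\epsilon\rceil$ times. Draw $t$ uniformly from $[T/2,T]$ and $y$ from $N(0,tI)$. If $|y|\le4\rho$, draw $v$ from $N(a,\Gamma)$, and if $v=0$ replace it by any unit vector. Return the $v$ with the smallest value of $\operatorname{depth}(p\cdot v,S\cdot v)$.

### 3.1. Analysis for Dispersed Sets

*Proof (of Theorem 1).* If $d$ is below the threshold needed in Section 2, then $d$ is bounded. In that case it suffices to solve the problem exactly on a random sample of bounded size [23]. So assume that $d$ is large.

The weights $1/n$ on $S'$ are feasible in Step 1, and removing the long vectors costs mass at most $\epsilon$. So $\nu$ satisfies (3) and has mass at least $1-\alpha-2\epsilon$. It follows that every $v$ satisfies
$$\tfrac1n\,|\{x\in S:x\cdot v\ge0\}|\le\nu\{x:x\cdot v\ge0\}+\alpha+2\epsilon.\tag{11}$$

Let $\theta^*$ be a unit vector with $|\{x\in S:x\cdot\theta^*\ge-\gamma\}|=\operatorname{depth}_\gamma(p,S)$. Then $\Phi(\theta^*)\le\operatorname{depth}_\gamma(p,S)/n+\epsilon$. Evaluation at $\theta^*$ is a pseudo-distribution, and $|\Phi|\le2$ on the ball, so $L\Phi\le\Phi(\theta^*)+O(\epsilon)$. The integral in Lemma 1 is therefore at most
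$$\kappa=\operatorname{depth}_\gamma(p,S)/n+C_1\epsilon$$
for an absolute constant $C_1$.

We may assume $\kappa\le1$, since otherwise every direction is good enough. Give $(y,t)$ the measure $\pi$ and draw $v$ from $N(a,\Gamma)$. By Markov's inequality, the event $\nu\{x:x\cdot v\ge0\}\le\kappa+\epsilon$ has measure at least
$$1-o(1)-\frac1{1+\epsilon}\ge\frac\epsilon3 .$$
The density of $\pi$ with respect to the law used in Step 3 is $\chi Z\le e^{10\rho}$. So one trial produces this event with probability at least $\epsilon e^{-10\rho}/3$, and some trial does so with probability at least $1-e^{-2}$. By (11), the error is then $(\alpha+O(\epsilon))n$. Dividing $\epsilon$ by an absolute constant gives the stated guarantee.

It remains to bound the running time. Step 1 is a convex program, because $\iint(x\cdot x')^4=|\int x^{\otimes4}d\nu|^2$. Points with $|x|^2>n$ cannot belong to $S'$ and may be discarded beforehand. The feasible region then contains a cube of inverse polynomial side, and the ellipsoid method takes polynomial time.

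Step 2 is a semidefinite program of size $d^{O(D)}$. Its feasible region is bounded and has $\mathbb E_B$ in its interior. Each trial in Step 3 takes $d^{O(D)}+O(nd)$ time. Since $D=O(d^{1-\beta/2}\log d)$ and $\beta\ge\eta\epsilon^2/200$, the bound follows. □

### 3.2. Analysis for Random Samples

The sample covariance of heavy-tailed data need not approximate the true covariance, so we trim the sample before normalizing it.

We use the matrix Chernoff inequalities [22]. Consider a sum of independent positive semidefinite $m\times m$ matrices, each of norm at most $R$, whose expectation has its spectrum in $[\mu_0,\mu_1]$. Its extreme eigenvalues satisfy
$$\Pr\{\lambda_{\min}\le\tfrac23\mu_0\}\le me^{-\mu_0/(18R)},\qquad\Pr\{\lambda_{\max}\ge2\mu_1+uR\}\le me^{-u}.$$

*Proof (of Theorem 2).* Write $q=2+2\eta$ and $B=(d+1)\log d$. Append a coordinate $1$ to $X$, to $p$ and to every sample point, keeping the same names. Affine functions become linear functions on $\mathbb R^{d+1}$.

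Start with $S'=S$, and maintain $\Sigma=\frac1n\sum_{x\in S'}xx^{\mathsf T}$. While some $x\in S'$ has $x^{\mathsf T}\Sigma^{-1}x>2B$, remove it from $S'$. This procedure commutes with invertible linear maps, so for the analysis we may assume $\mathbb EXX^{\mathsf T}=I$.

The following statements all hold with probability $1-o(1)$.

(i) At most $\epsilon n$ sample points have $|x|^2>B$, and none has $|x|^2>nB$. Both facts follow from Markov's inequality.

(ii) We have $\frac1n\sum_{|x|^2\le B}xx^{\mathsf T}\succeq I/2$. By Hölder's inequality, the truncation lowers the second moment in any direction by at most $K^{2/q}(\log d)^{2/q-1}=o(1)$. The first Chernoff inequality then applies, since $n\ge d^{1+\eta}$.

(iii) For each $R=2^jB\le2nB$ with integer $j\ge0$, we have $\frac1n\sum_{|x|^2\le R}xx^{\mathsf T}\preceq(2+3R(\log n)/n)I$. This is the second Chernoff inequality with a union bound.

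(iv) We have $\frac1{n^2}\sum_{|x|^2,|x'|^2\le8B}(x\cdot x')^4\le d^{3-\eta/2}/16$. By (2), each off-diagonal summand has expectation at most $(8B)^{4-q}K(8B)^{q/2}$. The diagonal contributes at most $(8B)^4/n$. So the expectation is $O(d^{3-\eta}\log^4d)$, and Markov's inequality applies.

(v) For every slab, the fraction of $S$ in it is within $\epsilon$ of its probability. This is the Vapnik–Chervonenkis theorem [23], since $n/d\to\infty$.

By (ii) and induction, $\Sigma\succeq I/2$ throughout the trimming, and no point with $|x|^2\le B$ is removed. Hence $|S'|\ge(1-\epsilon)n$.

Let $\lambda$ be the largest eigenvalue of the final $\Sigma$. Every remaining point has $|x|^2\le\min(2B\lambda,nB)$. By (iii),
$$\lambda\le2+12B\lambda(\log n)/n\le2+\lambda/2 .$$
Thus $I/2\preceq\Sigma\preceq4I$, and $|x|^2\le8B$ on $S'$.

Given $p$, map each sample point $x$ to the orthogonal projection of $\Sigma^{-1/2}x$ onto $(\Sigma^{-1/2}p)^\perp\cong\mathbb R^d$. Call the resulting set $\hat S$. Linear functions on this subspace correspond exactly to affine functions vanishing at $p$, so $\operatorname{depth}(0,\hat S)=\operatorname{depth}(p,S)$.

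The image of $S'$ satisfies the first condition in (1). The map has operator norm at most $\sqrt2$, so it multiplies $|\frac1n\sum_{S'}x^{\otimes4}|^2$ by at most $16$. By (iv), $\hat S$ is $(\epsilon,\eta/2)$-dispersed about $0$.

A unit vector of the subspace corresponds to an affine function $\ell$ with $\|\ell\|_2\ge1/2$. By (2) and (v), at most $2\epsilon n$ sample points have $|\ell|\le\gamma/2$. Hence
$$\operatorname{depth}_{\gamma/2}(0,\hat S)\le\operatorname{depth}(p,S)+2\epsilon n .$$
Theorem 1, applied to $\hat S$, completes the proof. □

The same proof gives a proper agnostic learner. Suppose each sample point carries a label $\pm1$, with an arbitrary joint distribution of point and label. Omit the projection, and multiply each $\Sigma^{-1/2}x$ by the negative of its label. The conditions (1) do not depend on these signs. In Step 3, keep the $v$ that minimizes $|\{x:x\cdot v\ge0\}|$, which is the quantity bounded in Section 3.1. Under the hypotheses and time bound of Theorem 2, this yields a halfspace with empirical error within $4\epsilon$ of the best. By [23], its true error is at most $\mathrm{opt}+5\epsilon$.

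## 4. Hardness with Two Moments

We use the following consequence of the results of Dinur [9] and of Papadimitriou and Yannakakis [18]. There are constants $\epsilon_0>0$ and $h$, and a polynomial-time reduction from 3SAT formulas of size $N$ to graphs with $m=N(\log N)^{O(1)}$ vertices and all degrees below $h$, such that approximating the vertex cover number $\tau$ to within $\epsilon_0m$ decides satisfiability.

*Proof (of Theorem 3).* Apply Karp's reduction to feedback arc set [14]. Each vertex $u$ becomes an arc $u^-\to u^+$, and each edge $uu'$ becomes the arcs $u^+\to u'^-$ and $u'^+\to u^-$. There are $d_0=2m$ nodes and $n_0$ arcs, where $m\le n_0\le hm$. Let $S_0$ contain the point
$$\sqrt{n_0/(2h)}\,(e_i-e_j)$$
for each arc $i\to j$.

Every node meets at most $h$ arcs, so $\frac1{n_0}\sum xx^{\mathsf T}\preceq I$. All points have the same length $l$, and $l^2\le d_0$. Hence $\frac1{n_0^2}\sum(x\cdot x')^4\le d_0^3$.

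For any $v$, the arcs with $v_i\ge v_j$ meet the directed 4-cycle of every edge. The vertices to which their heads belong therefore form a vertex cover. So $\operatorname{depth}(0,S_0)\ge\tau$.

Conversely, take a minimum vertex cover. Set $(v_{u^-},v_{u^+})=(3,0)$ for $u$ in the cover and $(1,2)$ otherwise. All but $\tau$ arcs have $v_i-v_j\le-1$. After $v$ is normalized, the corresponding points satisfy $x\cdot v\le-\gamma_0$, where $\gamma_0=1/(6\sqrt h)$. Therefore
$$\operatorname{depth}_\gamma(0,S_0)=\operatorname{depth}(0,S_0)=\tau\qquad(\gamma<\gamma_0).$$
Set $\epsilon=\epsilon_0/(6h)$.

For the first part, append zero coordinates until the dimension is $d=\lceil d_0^{3/(3-\eta)}\rceil$. The depths are unchanged, and the set is $(0,\eta)$-dispersed. The assumed algorithm approximates $\tau$ to within $\epsilon_0m$ in time $\exp(O(d_0^{1-\delta}))$.

For the second part, let $X=x+\sigma g$, where $x$ is uniform in $S_0$ and $g$ is a standard Gaussian vector. Choose the constant $\sigma\in(0,1)$ so that $\Pr\{\sigma\zeta\ge\gamma_0\}\le\epsilon$. The standardized marginals of $X$ have densities $O(1/\sigma)$, so (2) holds with $q=2$, $K=1$ and a constant $\gamma<\gamma_0$.

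For a unit vector $v$, the product $X\cdot v$ has the same law as $x\cdot(v+\sigma g/l)$. Hence $\Pr\{X\cdot v\ge0\}\ge\tau/n_0$. For the vector constructed above, this probability is at most $\tau/n_0+\epsilon$.

By [23], the depth of the origin in a sample of size $n\ge d_0^2$, divided by $n$, is within $\epsilon+o(1)$ of $\tau/n_0$ with probability $1-o(1)$. The assumed algorithm therefore approximates $\tau$ to within $6\epsilon n_0\le\epsilon_0m$, again in time $\exp(O(d_0^{1-\delta}))$. □

## 5. Concluding Remarks

We have shown that, for fixed accuracy,

1. Tukey depth with a fixed margin can be approximated in subexponential time for every dispersed point set, with outliers adding only their number to the error;
2. ordinary Tukey depth can be approximated in subexponential time for samples of size at least $d^{q/2}$, under a bounded moment of order $q\in(2,4]$ and a small-ball condition; and
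3. under the randomized Satisfiability Hypothesis, two moments do not suffice, and the best saving in the exponent in Theorem 1 is of order $\eta$ for suitable fixed $\epsilon$ and $\gamma$.

The saving in the exponent is small, and we have not implemented the algorithm. We do not know whether the saving must tend to zero with $\epsilon$. Theorem 3 also leaves open a $2^{o(d)}$-time approximation for arbitrary point sets.
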